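# On the Role of Nonlinearity in Offline Reinforcement Learning in Besov Spaces: Minimax Rates for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with squared loss over Besov spaces $B^\alpha_{p,q}$ with $p<2$, deep ReLU networks outperform all linear estimators, including kernel ridge regression. This has motivated their analysis in offline reinforcement learning (RL), but it has been unclear whether the advantage reaches the learned policy. We determine the minimax sub-optimality under Besov dynamic closure for *every* data distribution and *every* class of reachable state distributions, up to a factor $n^{o(1)}$ and a polynomial in the horizon and the number of actions. No density or concentrability assumption is needed, and one algorithm attains the rate without knowing the data distribution or the class. We then identify when nonlinearity is needed. If density ratios are bounded in $L^u$ with $1/p+1/u\le1$, fitted Q-iteration with a linear estimator is optimal for every data distribution. In particular, under uniform concentrability deep networks have no polynomial advantage in $n$ for any $p\ge1$. If $1/p+1/u>1$, all linear learners can be polynomially suboptimal.

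## 1 Introduction

Offline RL learns a policy from logged transitions. In a continuous state space, the standard method is fitted Q-iteration (FQI), which solves a sequence of regression problems. Its accuracy depends on the regression method and on how the logged states are placed relative to the states that policies visit.

Nguyen-Tang et al. (2022) analyzed FQI with deep ReLU networks when Bellman backups lie in a Besov ball. Suppressing the horizon, they obtained the sample complexity $\tilde O(\kappa_\mu^{1+d/\alpha}\epsilon^{-2-2d/\alpha})$, where $\kappa_\mu$ is the concentrability coefficient. Their case for networks is that Besov functions can be spiky in some places and smooth in others, and that kernel methods cannot adapt to this.

That argument leaves two gaps. The known separation concerns squared prediction error rather than the value of a policy. Also, a bound in terms of $\kappa_\mu$ describes only the worst data distribution, while logged data may be singular or highly uneven, and networks might gain precisely on such data. We therefore ask:

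> *For a given data distribution, how well can any offline learner do in a Besov space, and when does it need a nonlinear estimator?*

**Our contributions.** The results are summarized in Table 1 and stated in Section 5.

- First, we show that one quantity, the *hidden mass*, determines the minimax sub-optimality for every data distribution and every coverage condition on the reachable state distributions (Theorem 5.1). A single nonlinear algorithm attains all these rates at once.
- Second, we prove that linear FQI attains the same rate, for every data distribution, when density ratios are bounded in $L^u$ and $1/p+1/u\le1$ (Theorem 5.2). Uniform concentrability is the case $u=\infty$.
- Third, we show that this threshold is sharp, through a lower bound on the policy of every linear learner (Theorem 5.3).

| Work | Estimator | Coverage | Guarantee (horizon suppressed) |
|---|---|---|---|
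| Fan et al. (2020), Hölder | ReLU nets | $L^2$ | $\epsilon^{-2-d/\alpha}$ samples suffice |
| Nguyen-Tang et al. (2022) | ReLU nets | $L^\infty$ | $\kappa_\mu^{1+d/\alpha}\epsilon^{-2-2d/\alpha}$ samples suffice |
| Theorem 5.1 | Nonlinear | Arbitrary | Minimax for every data distribution |
| Theorem 5.2 | Linear | $L^u$, $\frac1p+\frac1u\le1$ | Minimax for every data distribution |
| Theorem 5.3 | Any linear | $L^u$, $\frac1p+\frac1u>1$ | Polynomially suboptimal on uniform data |

*Table 1: Guarantees for policy learning, up to subpolynomial factors.*

**Problem scope.** The results are statistical. We do not optimize the horizon dependence or claim a running time. The action set is finite. With a continuum of actions, uniform concentrability cannot hold, because constant policies produce uncountably many mutually singular state-action distributions.

**Notations.** We write $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ for the inner product and norm of $L^2(m)$, and $\|f\|_{m,E}=\|f\mathbf 1_E\|_m$. For functions, $\|\cdot\|_p$ refers to Lebesgue measure. The constants $C,c$ and those hidden in $\lesssim,\asymp$ depend only on $d,\alpha,p,q,R$, and in Theorem 5.3 also on $u$. For $n\ge3$, the symbol
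$$\Gamma_n=\exp\big(C\sqrt{\log n\,\log\log n}\big)=n^{o(1)}$$
denotes a factor whose constant may change between lines.

## 2 Related Work

**Offline RL with nonparametric function approximation.** Error propagation for FQI is standard (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Coverage in $L^2$ appears in Farahmand et al. (2010) and Fan et al. (2020). Ji et al. (2023) study evaluation on manifolds, and Chen and Qi (2022) obtain minimax rates for estimating $Q$-functions when the data density is bounded above and below. Recent work treats cyclic MDPs with Besov regularity (Lee et al., 2026) and continuous actions (Haußmann et al., 2026). These guarantees are uniform over classes of data distributions. To our knowledge, none determines the rate for each distribution or compares it with the best linear learner.

**Linear versus nonlinear estimation.** For regular designs, linear estimators are classically rate-optimal over Besov balls in $L^v$ loss when $v\le p$, and suboptimal when $p<v<\infty$ (Nemirovski, 1985; Donoho et al., 1996; Donoho and Johnstone, 1998). Suzuki (2019) showed that deep networks attain the nonlinear $L^2$ rate. Our threshold is this classical one, with $v$ conjugate to $u$. What is new is that its positive side holds for arbitrary data and target distributions, and that its negative side holds for policies. Our duality step follows the theory of linear functionals (Donoho, 1994), and our nonlinear estimator is of the multiscale residual type introduced by Nemirovski (1985).

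**Irregular designs and covariate shift.** Rates under general shifts are known for smoothness at most one (Kpotufe and Martinet, 2021; Pathak et al., 2022). Design-specific formulas are known for ellipsoids with quadratic loss (Pathak et al., 2024). Higher smoothness on irregular sets leads to Whitney extension theory, where Fefferman et al. (2014) constructed linear Sobolev extension operators for $p>d$. We borrow that theory's idea of summarizing a function near a cube by finitely many numbers, but use none of its theorems.

## 3 Preliminaries

Consider an MDP with states $\mathcal S=[0,1]^d$, $A\ge2$ actions, discount $\gamma\in[0,1)$ and an unknown initial distribution $\rho$. Put $H=(1-\gamma)^{-1}$. Rewards lie in $[0,1]$ and have mean $r(s,a)$. Write $P_aV(s)=\mathbb E[V(s')\mid s,a]$, and let $V^*,Q^*$ be the optimal value functions. A state distribution is *reachable* if it is the law of $s_t$ for some $t\ge0$ under some sequence of Markov policies.

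**Offline regime.** The data are $n$ independent transitions $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu$. The distribution $\mu$ is arbitrary, and $\mu_a=\mu(\cdot\times\{a\})$. A learner returns a stationary, possibly randomized, policy $\hat\pi$. Its loss is
$$\mathrm{SubOpt}(\hat\pi)=\mathbb E_{s\sim\rho}[V^*(s)-V^{\hat\pi}(s)].$$

### 3.1 Linear learners

A *linear learner* starts from $V_0=0$ and computes
$$Q_k(s,a)=c_k(s,a)+\sum_{i=1}^n w_{k,i}(s,a)\big(r_i+\gamma V_{k-1}(s_i')\big),$$
where $V_k$ is $\max_aQ_k$ clipped to $[0,H]$. It returns the greedy policy of its last iterate, with a fixed tie-breaking rule.

The functions $c_k,w_{k,i}$ may depend on $\mu$, on the model class and on the pairs $(s_i,a_i)$, but not on rewards or next states. This is the notion of linearity used in the separations cited above. It includes FQI with fixed features, kernel ridge regression, neural tangent kernels and design-dependent bonuses.

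### 3.2 Besov spaces

Let $\omega(f,t)_p$ be the $L^p$ modulus of smoothness of order $\lfloor\alpha\rfloor+1$, and set
$$\|f\|_{B^\alpha_{p,q}}=\|f\|_p+\|t^{-\alpha}\omega(f,t)_p\|_{L^q(dt/t)}.$$
As in Nguyen-Tang et al. (2022), we take $p,q\in[1,\infty]$ and $\alpha>d/\min\{p,2\}$. Let $\bar B$ be the set of continuous functions on $\mathcal S$ whose Besov and supremum norms are at most one. Put $\alpha_0=\alpha-d/p>0$.

### 3.3 Coverage classes and hidden mass

A *coverage class* is any nonempty set $\mathcal N$ of state distributions. It defines the seminorm $\|f\|_{\mathcal N}=\sup_{\nu\in\mathcal N}\int|f|\,d\nu$. For a probability measure $\Lambda$, $u\in(1,\infty]$ and $\kappa\ge1$, let
$$\mathcal N_u(\Lambda,\kappa)=\{\nu:\|d\nu/d\Lambda\|_{L^u(\Lambda)}\le\kappa\}.$$
We call this class *regular* if $\kappa\ge2$ and $1/p+1/u\le1$. The measure $\Lambda$ need not be related to $\mu$. For every distribution $\nu$, the class $\mathcal N^\nu=\mathcal N_\infty(\nu,2)$ is regular, and
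$$\|f\|_{L^1(\nu)}\le\|f\|_{\mathcal N^\nu}\le2\|f\|_{L^1(\nu)}.\tag{1}$$

**Definition 3.1 (Hidden mass).** A finite family of functions $(g_l)$ is *hidden from* a finite measure $m$ if

1. $g_lg_{l'}\equiv0$ for $l\ne l'$;
2. $\|g_l\|_m\le1$ for every $l$;
3. $F_\sigma:=\sum_l\sigma_lg_l\in\bar B$ for all signs $\sigma_l\in\{\pm1\}$.

Define
$$\Omega(m,\mathcal N)=\sup_{(g_l)\text{ hidden from }m}\Big\|\sum_l|g_l|\Big\|_{\mathcal N},\qquad \Omega_n(\mu,\mathcal N)=\max_a\Omega(n\mu_a,\mathcal N).$$

Thus $\Omega_n$ is the largest mass that a distribution in $\mathcal N$ assigns to disjoint bumps whose signs cannot be determined from $n$ samples. A constant function and a rescaling give, respectively,
$$\Omega(m,\mathcal N)\ge n^{-1/2}\ \text{ if }m(\mathcal S)\le n,\qquad \Omega(m/t,\mathcal N)\le\sqrt t\,\Omega(m,\mathcal N)\ \text{ if }t\ge1.\tag{2}$$

## 4 Fitted Q-Iteration with Linear Tests

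Both of our estimators come from the following deterministic statement, which is the core of the paper.

**Proposition 4.1 (Linear recovery on an arbitrary design).** *Let $m$ be a measure on $\mathcal S$ of mass at most $n$. There is a set $\mathcal U(m)$ of at most $n^C$ functions $w$ with $\|w\|_m\le1$ such that the following holds. For every regular class $\mathcal N$, there are piecewise constant maps $s\mapsto w_s\in\mathcal U(m)$ and $s\mapsto W(s)\ge0$ with*
$$\|W\|_{\mathcal N}+\sup_{f\in\bar B}\big\|s\mapsto f(s)-W(s)\langle w_s,f\rangle_m\big\|_{\mathcal N}\le\Gamma_n\,\Omega(m,\mathcal N).$$

We call the elements of $\mathcal U(m)$ *tests*. They do not depend on $\mathcal N$.

> **Algorithm 1.** *Input:* the data, the smoothness parameters, a radius $R$, and (for the linear option only) a regular class $\mathcal N$.
>
> 1. Form $K=\lceil H\log n\rceil$ disjoint folds of size $n_0=\lfloor n/K\rfloor$. Set $Q_0=V_0=0$.
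> 2. For $k=1,\dots,K$ and each action $a$, take the samples of fold $k$ with $a_i=a$. Put $\hat m=\sum_i\delta_{s_i}$ and $y_i=(r_i+\gamma V_{k-1}(s_i'))/(RH)$. Compute one of
> $$\text{(linear)}\qquad \hat f(s)=W(s)\sum_iw_s(s_i)y_i,$$
> $$\text{(nonlinear)}\qquad \hat f\in\arg\min_{h\in\bar B}\ \max_{w\in\mathcal U(\hat m)}\Big|\sum_iw(s_i)\big(y_i-h(s_i)\big)\Big|,$$
> using Proposition 4.1 for $\hat m$. Set $Q_k(\cdot,a)=RH\hat f$, and let $V_k$ be $\max_aQ_k$ clipped to $[0,H]$.
> 3. Return the greedy policy $\pi_K$ of $Q_K$.

## 5 Main Result

**Assumption 5.1 (Coverage).** Every reachable state distribution belongs to $\mathcal N$.

Every MDP satisfies this for some $\mathcal N$. Reachable distributions may be singular with respect to the data.

**Example 5.1.** Uniform concentrability says that $\nu\le\kappa_\mu\mu_a$ for all reachable $\nu$ and all $a$. This is the class $\mathcal N_\infty(\Lambda,\kappa)$ with $\kappa\Lambda=\kappa_\mu\min_a\mu_a$. It is regular for every $p\ge1$ if $\kappa\ge2$. Otherwise we raise $\kappa$ to $2$, which at most doubles $\|\cdot\|_{\mathcal N}$.

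**Assumption 5.2 (Besov dynamic closure).** For some fixed $R\ge1$, we have $r(\cdot,a)\in R\bar B$ and $P_aV\in R\bar B$ for every action $a$ and every measurable $V:\mathcal S\to[0,1]$.

This holds when the reward and the transition density are Besov functions of the current state, which is the sufficient condition given by Nguyen-Tang et al. (2022). Our upper bounds use closure only at the iterates $V_k/H$.

Let $\mathfrak R_n(\mu,\mathcal N)$ be the minimax expected sub-optimality over MDPs satisfying both assumptions, among learners that may know $\mu$ and $\mathcal N$. Let $\mathfrak R_n^{\rm lin}$ be the same quantity over linear learners. Throughout, $n\ge\max\{3,K\}$.

**Theorem 5.1 (Minimax rate for every data distribution).** *For every $\mu$ and every coverage class $\mathcal N$,*
$$\frac H{64}\,\Omega_n(\mu,\mathcal N)\le\mathfrak R_n(\mu,\mathcal N)\le\Gamma_nAH^{7/2}\,\Omega_n(\mu,\mathcal N).$$
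*The nonlinear option of Algorithm 1 attains the upper bound without knowing $\mu$ or $\mathcal N$.*

**Theorem 5.2 (Linear learners suffice).** *For every $\mu$ and every regular class $\mathcal N$, the linear option attains the same upper bound. Consequently,*
$$\mathfrak R_n^{\rm lin}(\mu,\mathcal N)\le\Gamma_nAH^{5/2}\,\mathfrak R_n(\mu,\mathcal N).$$

The factor $\Gamma_n$ does not depend on $\mu,\Lambda,\kappa$ or $u$, all of which may vary with $n$.

**Theorem 5.3 (The threshold is sharp).** *Suppose $1/p+1/u>1$, and put $\alpha'=\alpha-d(1/p+1/u-1)$. Let $\gamma=0$, $A=2$, $\mu$ be uniform, and $\mathcal N=\mathcal N_u(\mathrm{Leb},2)$. For some $c>0$,*
$$\mathfrak R_n^{\rm lin}\gtrsim n^{-\frac{\alpha'}{2\alpha'+d}},\qquad \mathfrak R_n\lesssim n^{-\frac{\alpha'}{2\alpha'+d}-c}.$$
*If $u\ge2$, then $\mathfrak R_n=n^{-\alpha/(2\alpha+d)+o(1)}$.*

For instance, take $p=1$ and $u=2$. As $\alpha\downarrow d$, linear learners need nearly $\epsilon^{-4}$ samples, while about $\epsilon^{-3}$ suffice.

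Explicit rates follow by evaluating the hidden mass.

**Proposition 5.1 (Simplified rates).**

(a) *For every $\mu$, the class of Example 5.1 satisfies $\Omega_n\lesssim(\kappa_\mu/n)^{\alpha/(2\alpha+d)}$.*

(b) *If $A=2$, $\mu$ is uniform and $1\le\kappa\le n^{d/(2\alpha_0+d)}$, then*
$$\Omega_n\big(\mu,\mathcal N_\infty(\mathrm{Leb},\kappa)\big)\asymp\big(\kappa^{d/(p\alpha)}/n\big)^{\alpha/(2\alpha+d)}.$$

By (a), for fixed $A$ and $H$, a linear learner needs at most $(\kappa_\mu\epsilon^{-2-d/\alpha})^{1+o(1)}$ samples. This improves both exponents of the earlier bound for deep networks. By (b), the cost of distribution shift on a particular $\mu$ can be much smaller than $\kappa_\mu$.

*Remark 5.1.* One may require $\mu$ to be the discounted occupancy of a behavior policy. Under uniform concentrability, its state marginal $\mu_{\mathcal S}$ then lies in $\mathcal N$, and $\Omega_n(\mu,\mathcal N)\le\kappa_\mu\Omega_n(\mu,\{\mu_{\mathcal S}\})$. Our lower-bound instances with $\nu=\mu_{\mathcal S}$ meet this requirement. Hence optimality persists, up to an additional factor $\kappa_\mu$.

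**What deep ReLU networks contribute.** Each nonlinear estimate lies in $\bar B$. It can be replaced by a deep ReLU network with $\tilde O(n^{d/(2\alpha)})$ nonzero weights and uniform error $n^{-1/2}$ (Suzuki, 2019). By (2), this preserves Theorem 5.1, so networks attain the faster rate in Theorem 5.3.

Spatial inhomogeneity alone does not give them an advantage. By (1), a linear estimator is optimal for any one known target distribution, even when $p=1$. What nonlinearity provides is optimality for all target distributions at once. A regular class is uniform enough for one linear estimator to serve all of it, and beyond the threshold this fails.

## 6 Technical Review

The usual analysis compares a local polynomial bias with a variance determined by the number of samples in a cube. This is not sharp on arbitrary designs. If the data lie near a curved surface, a smooth function can almost vanish on the data and be large nearby. Whether it can do so depends on the shape of the data at every finer scale.

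Our construction never describes that shape. On a small cube, the coarse part of a function has bounded dimension. We cancel it by subtracting boundedly many functions, chosen to be extremal for a norm that combines smoothness with visibility in the data. The remainder is a fine-scale function, to which the argument applies again. The subtracted functions are themselves hidden from the data, so the lower bound controls their size.

Two further points are needed. First, smoothness must be traded against noise without knowing where the function is rough or where the policy goes. Lemma A.2 makes this choice, and it is the only step that uses $1/p+1/u\le1$.

Second, the loss at each stage compounds over $J\asymp\log n$ scales. We therefore move $L$ scales at a time. The loss per stage is $O(J)$ regardless of $L$, while the branching cost $4^{Ld}$ is paid only once. The total is about $(CJ)^{J/L}4^{Ld}$, which is subpolynomial for $L\asymp\sqrt{J\log J}$.

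## 7 Conclusion and Discussion

We determined the minimax rate of offline policy learning under Besov dynamic closure for every data distribution, and the range of coverage exponents in which linear learners always attain it. Several questions remain open.

**Sharper factors and standard kernels.** Our bounds differ by $\Gamma_nAH^{5/2}$, and we do not know whether $\Gamma_n$ can be polylogarithmic. The optimal linear estimator is built from the logged states and from $\mathcal N$. We do not claim that a fixed standard kernel attains its rate.

**Single-policy coverage.** Our rate involves all reachable distributions. It would be valuable to know whether pessimism can replace them with the distributions of one comparator policy.

## References

- Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*
- Chen and Jiang (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
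- Chen and Qi (2022). On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.
- DeVore and Popov (1988). Interpolation of Besov spaces. *Trans. AMS*.
- DeVore and Sharpley (1993). Besov spaces on domains in $\mathbb R^d$. *Trans. AMS*.
- Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
- Donoho and Johnstone (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*
- Donoho, Johnstone, Kerkyacharian and Picard (1996). Density estimation by wavelet thresholding. *Ann. Statist.*
- Edmunds and Triebel (1996). *Function Spaces, Entropy Numbers, Differential Operators*.
- Fan, Wang, Xie and Yang (2020). A theoretical analysis of deep Q-learning. arXiv:1901.00137.
- Farahmand, Munos and Szepesvári (2010). Error propagation for approximate policy and value iteration. *NeurIPS*.
- Fefferman, Israel and Luli (2014). Sobolev extension by linear operators. *J. AMS*.
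- Haußmann, Çelikok and Kandemir (2026). Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791.
- Ji, Chen, Wang and Zhao (2023). Sample complexity of nonparametric off-policy evaluation on low-dimensional manifolds using deep networks. *ICLR*.
- Kpotufe and Martinet (2021). Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.*
- Lee, Sarteau and Kosorok (2026). Provable offline reinforcement learning for structured cyclic MDPs. arXiv:2602.11679.
- Meyer (1992). *Wavelets and Operators*.
- Munos and Szepesvári (2008). Finite-time bounds for fitted value iteration. *JMLR*.
- Nemirovski (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.*
- Nguyen-Tang, Gupta, Tran-The and Venkatesh (2022). On sample complexity of offline reinforcement learning with deep ReLU networks in Besov spaces. *TMLR*.
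- Pathak, Ma and Wainwright (2022). A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*.
- Pathak, Wainwright and Xiao (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*
- Suzuki (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. *ICLR*.
- Triebel (1983). *Theory of Function Spaces*.
- van der Vaart and Wellner (1996). *Weak Convergence and Empirical Processes*.

## A Proof of Theorems 5.1 and 5.2

Step 1 reduces the problem to regression. Steps 2 and 3 prove Proposition 4.1. Step 4 handles sampling, and Step 5 gives the lower bound. The cited facts are collected in Appendix C.

### Step 1: From regression errors to sub-optimality

**Lemma A.1.** *Let $\Delta=\max_{1\le k\le K}\sum_a\|Q_k(\cdot,a)-r(\cdot,a)-\gamma P_aV_{k-1}\|_{\mathcal N}$. Under Assumption 5.1,*
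$$\mathrm{SubOpt}(\pi_K)\le2H^2(\Delta+1/n).$$

*Proof.* Let $e_k$ be the supremum of $\int\max_a|Q_k-Q^*|\,d\nu$ over reachable $\nu$. Playing a maximizing action at each state shows that
$$\int\max_aP_a|V_{k-1}-V^*|\,d\nu=\int|V_{k-1}-V^*|\,d\nu'\le e_{k-1}$$
for some reachable $\nu'$. Hence $e_k\le\Delta+\gamma e_{k-1}$. Since $e_0\le H$ and $\gamma^K\le1/n$, we get $e_K\le H(\Delta+1/n)$. Along a trajectory of $\pi_K$,
$$\mathrm{SubOpt}(\pi_K)=\sum_t\gamma^t\,\mathbb E\big[V^*(s_t)-Q^*(s_t,\pi_K(s_t))\big]\le2He_K.\qquad\square$$

### Step 2: Allocating smoothness budgets

Fix a regular class $\mathcal N=\mathcal N_u(\Lambda,\kappa)$. Let $v$ be conjugate to $u$, so that $1\le v\le p$. Hölder's inequality gives $\|e\|_{\mathcal N}\le\kappa\|e\|_{L^v(\Lambda)}$. We also have a partial converse: for bounded $e\ge0$,
$$\|e\|_{\mathcal N}\le1\quad\Longrightarrow\quad\kappa\|e\mathbf 1_{e>1}\|_{L^v(\Lambda)}\le2.\tag{3}$$

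To prove it, assume $\Lambda(e>1)>0$. Choose $h\ge0$ supported on $\{e>1\}$ with $\|h\|_{L^u(\Lambda)}=\kappa$ and $\int he\,d\Lambda=\kappa\|e\mathbf 1_{e>1}\|_{L^v(\Lambda)}$. Let $\bar h=\int h\,d\Lambda$. If $\bar h\ge1$, the density $h/\bar h$ lies in $\mathcal N$ and gives $e$ a mean above one, which is impossible. So $\bar h<1$, and $h/2+1-\bar h/2$ is a density of norm at most $\kappa/2+1\le\kappa$. Integrating $e$ against it proves (3).

**Lemma A.2 (Allocation).** *Let $\mathcal I$ be a partition of $\mathcal S$ into at most $2^M$ cells, and let $\Xi=\{1,\frac12,\dots,2^{-M}\}$. Let $G_b\ge0$, $b\in\Xi$, be bounded functions and let $\eta>0$. Suppose that*
$$\Big\|\sum_{I\in\mathcal I_0}\mathbf 1_IG_{b_I}\Big\|_{\mathcal N}\le\eta\tag{4}$$
*whenever $\mathcal I_0\subset\mathcal I$, $b_I\in\Xi$ and $\|(b_I)_{I\in\mathcal I_0}\|_{\ell^p}\le1$. Then there is a map $b:\mathcal S\to\Xi$ such that $G(s)=G_{b(s)}(s)$ satisfies*
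$$\|G\|_{\mathcal N}\le C\eta,\qquad\Big\|\sum_I\mathbf 1_I\,z_I\,G/b\Big\|_{\mathcal N}\le C(M+1)\eta\|z\|_{\ell^p}\quad\text{for all }z\ge0.$$
*The value $b(s)$ depends on $s$ only through its cell and the numbers $G_b(s)$.*

*Proof.* If $p=\infty$, take $b\equiv1$. Otherwise rescale to $\eta=1$ and put
$$\Psi_I(b)=(\kappa/2)^v\int_IG_b^v\,\mathbf 1_{G_b>1}\,d\Lambda.$$
By (3) and (4), $\sum_{\mathcal I_0}\Psi_I(b_I)\le1$ whenever $\sum_{\mathcal I_0}b_I^p\le1$.

Call $b$ *heavy* for $I$ if $\Psi_I(b)>2b^p$. A heavy value has $b^p<1/2$. Let $h_I$ be the largest heavy value for $I$, when one exists. Then $\sum_Ih_I^p\le1/2$. Otherwise, adding cells one at a time would give a subfamily whose sum lies in $(1/2,1)$, and on it $\sum\Psi_I(h_I)>1$.

Put $b_I=2h_I$, or $b_I=2^{-M}$ if no value is heavy. Then
$$\sum_Ib_I^p\le2^p,\qquad\Psi_I(b)\le2b^p\quad\text{for all }b\in\Xi,\ b\ge b_I.\tag{5}$$
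For $s\in I$, let $b(s)$ be the largest $b\ge b_I$ with $G_b(s)\le1$. If there is none, let $b(s)=b_I$. Since $G(s)>1$ forces $b(s)=b_I$, Hölder's inequality and (5) give
$$\|G\|_{\mathcal N}\le1+2\Big(\sum_I\Psi_I(b_I)\Big)^{1/v}\le C.$$

Now let $\|z\|_{\ell^p}\le1$. The points where $z_I\le b(s)$ contribute at most $\|G\|_{\mathcal N}$. Consider a set $E=\{s\in I:b(s)=b\}$ with $b_I\le b<z_I$. Here $2b\in\Xi$, and $G_{2b}>1$ on $E$. At each point of $E$, either $G=G_b>1$ or $G\le1<G_{2b}$. Therefore
$$(\kappa/2)^v\int_E(z_IG/b)^v\,d\Lambda\le(z_I/b)^v\big(\Psi_I(b)+\Psi_I(2b)\big)\le C(z_I/b)^vb^p\le Cz_I^p.$$
The last inequality uses $v\le p$. Sum over $I$ and the $M+1$ values of $b$, and apply Hölder's inequality. $\square$

### Step 3: Proof of Proposition 4.1

Put $J=\lceil2\log_2n/\min\{\alpha_0,1\}\rceil$. Let $\mathcal I_j$ be the partition of $\mathcal S$ into dyadic cubes of side $2^{-j}$. Let $3I$ be the concentric cube with three times the side, and let $\bar s$ be the center of the cube of $\mathcal I_J$ containing $s$.

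Fix a smooth $\chi$ with $\mathbf 1_{[0,1]^d}\le\chi\le\mathbf 1_{(-1,2)^d}$. Let $\chi_I$ be its rescaling to $I$, which equals one on $I$ and vanishes outside $3I$.

We use the wavelet atoms of Lemma C.1. For $I\in\mathcal I_j$, let $\mathcal V_I$ be the span of the atoms with level in $[j,J)$ whose support meets $3I$. Let $\|f\|_{\rm c}$ be the $\ell^p$ norm of the coefficients of $f$. For a family $\mathbf f=(f_I)$, let $\|\mathbf f\|_{\rm c}$ be the $\ell^p$ norm of $(\|f_I\|_{\rm c})$.

An atom of level $j$ has size $O(2^{-j\alpha_0})$ and gradient $O(2^{j-j\alpha_0})$, and each point meets $O(1)$ atoms per level. Summing over levels and using Lemma C.1(a,b) gives:

- **(F1)** Every $f\in\bar B$ is within $C/n$, uniformly on $\mathcal S$, of some $f^J\in\mathcal V_{\mathcal S}$ with $\|f^J\|_{\rm c}\le CJ$.
- **(F2)** Every $f\in\mathcal V_I$ satisfies $|f(s)-f(\bar s)|\le C\|f\|_{\rm c}/n$.

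In this step we abbreviate $\Omega=\Omega(m,\mathcal N)$.

#### Step 3.a: Local functions give hidden families

**Lemma A.3.** *Let $j<J$, and let $f_I\in\mathcal V_I$, $I\in\mathcal I_j$, satisfy $\|\mathbf f\|_{\rm c}\le1$ and $\|f_I\|_{m,3I}\le1$. Then*
$$\Big\|s\mapsto\sum_I\mathbf 1_I(s)f_I(\bar s)\Big\|_{\mathcal N}\le CJ\Omega.$$

*Proof.* Split $\mathcal I_j$ into $O(1)$ subfamilies, in each of which the cubes $3I$ are disjoint and no atom of level at least $j$ meets two of them. Fix one subfamily and put $g_I=\chi_If_I$. These functions have disjoint supports, and $\|g_I\|_m\le1$. Moreover,
$$\sum_I\sigma_Ig_I=\Big(\sum_I\chi_I\Big)\Big(\sum_I\sigma_If_I\Big).$$

Substitute $s=2^{-j}x$. By Lemma C.1(a), the second factor then has Besov norm at most $CJ2^{-j\alpha_0}$. The derivatives of the first factor are bounded by constants, so Lemma C.1(c) gives the same bound for the product. Undoing the substitution multiplies the norm by at most $2^{j\alpha_0}$.

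Thus $(g_I/(CJ))$ is hidden from $m$. Since $g_I=f_I$ on $I$, summing over the subfamilies gives $\|\sum_I\mathbf 1_If_I\|_{\mathcal N}\le CJ\Omega$. By (F2) and (2), replacing $s$ with $\bar s$ adds at most $C/n\le C\Omega$. $\square$

#### Step 3.b: Induction over blocks of scales

Put $L=\lceil\sqrt{J\log J}\rceil$ and $T=\lceil J/L\rceil$. Fix levels $0=j_0<\dots<j_T=J$ with gaps at most $L$.

Going from fine to coarse, we construct the following at each such level $j$. For every $I\in\mathcal I_j$ and $s\in I$, there are a seminorm $\beta_s$ on $\mathcal V_I$ and a number $W(s)\ge0$, depending on $s$ only through $\bar s$, such that
$$|f(\bar s)|\le\beta_s(f)+W(s)\|f\|_{m,3I}\qquad\text{for all }f\in\mathcal V_I,\tag{6}$$
$$\|W\|_{\mathcal N}\le\varepsilon_j,\qquad\Big\|s\mapsto\sum_I\mathbf 1_I(s)\beta_s(f_I)\Big\|_{\mathcal N}\le\varepsilon_j\|\mathbf f\|_{\rm c}\quad\text{for all }\mathbf f.\tag{7}$$
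At level $J$ the spaces are $\{0\}$, so we take $\beta_s=0$, $W=0$ and $\varepsilon_J=0$.

Suppose $\beta',W',\varepsilon'$ have been constructed at level $j'$, and let $j$ be the next coarser level.

*Cancelling the coarse part.* Fix $I'\in\mathcal I_{j'}$ inside $I\in\mathcal I_j$. Let $\pi:\mathcal V_I\to\mathcal V_{I'}$ be the coordinate projection. On $3I'$, the function $f-\pi f$ is a combination of atoms of level below $j'$. It is therefore a combination of scaling functions of level $j'$, and at most $D=O(1)$ of these meet $3I'$. Hence the linear map
$$\Theta f=(f-\pi f)|_{3I'}$$
has rank at most $D$, independently of $L$.

Define $[f]_{I'}=\|\pi f\|_{\rm c}+2^{-Ld}\|f\|_{\rm c}$. Each atom belongs to $O(1)$ of the spaces $\mathcal V_{I'}$, and $I$ contains at most $2^{Ld}$ cubes $I'$. Thus
$$\big\|([f]_{I'})_{I'\subset I}\big\|_{\ell^p}\le C\|f\|_{\rm c}.\tag{8}$$

For each *budget* $b\in\Xi=\{1,\frac12,\dots,2^{-Jd}\}$, give $\mathcal V_I$ the norm
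$$N_b(f)=[f]_{I'}/b+\|f\|_{m,3I}.$$
Apply Lemma C.2(a) to $\mathcal V_I/\ker\Theta$, and lift the basis to representatives of minimal norm. This gives at most $D$ functions $h_i=h_i^{I',b}$ with $N_b(h_i)\le1$, such that every $f\in\mathcal V_I$ can be written as
$$f=\sum_ic_ih_i+g,\qquad|c_i|\le N_b(f),\qquad\Theta g=0.$$
We fix these functions once. They do not depend on $\mathcal N$.

Since $g=\pi g$ on $3I'$, the induction hypothesis gives
$$|g(\bar s)|\le\beta'_s(\pi g)+W'(s)\|g\|_{m,3I}\qquad(s\in I').$$
Substituting $g=f-\sum_ic_ih_i$ and using $\|h_i\|_{m,3I}\le1$, we obtain
$$|f(\bar s)|\le\beta'_s(\pi f)+W'(s)\|f\|_{m,3I}+N_b(f)\,G_b(s),\tag{9}$$
where
$$G_b(s)=\sum_i\big(|h_i(\bar s)|+\beta'_s(\pi h_i)+W'(s)\big).$$

*Checking the allocation hypothesis.* Take a subfamily of $\mathcal I_{j'}$ with budgets satisfying $\|(b_{I'})\|_{\ell^p}\le1$. The bound $N_{b_{I'}}(h_i)\le1$ implies
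$$\|\pi h_i\|_{\rm c}\le b_{I'},\qquad\|h_i\|_{\rm c}\le2^{Ld}b_{I'},\qquad\|h_i\|_{m,3I}\le1.$$
For fixed $i$, the second and third terms of $G$ each contribute at most $\varepsilon'$, by (7).

For the first term, group the cubes $I'$ by their position inside $I$. There are at most $2^{Ld}$ groups, and each group has at most one cube in each $I$. Lemma A.3 applies to the functions $2^{-Ld}h_i$ of each group. So (4) holds on the partition $\mathcal I_{j'}$ with
$$\eta=D\big(2\varepsilon'+C4^{Ld}J\Omega\big).$$

*Completing the stage.* Take $b(s)$ and $G$ from Lemma A.2, and define
$$\beta_s(f)=\beta'_s(\pi f)+\frac{G(s)}{b(s)}[f]_{I'},\qquad W(s)=W'(s)+G(s).\tag{10}$$
Inequality (9) gives (6). Lemma A.2 with $z_{I'}=[f_I]_{I'}$, together with (8) and the induction hypothesis, gives (7) with
$$\varepsilon_j\le CJ\big(\varepsilon'+4^{Ld}J\Omega\big).$$
After $T$ stages,
$$\varepsilon_0\le(CJ)^{T+2}4^{Ld}\,\Omega\le\Gamma_n\Omega.$$

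#### Step 3.c: Extracting the tests

At level zero, apply Lemma C.2(b) to (6), followed by Riesz representation. This gives $w_s$ with $\|w_s\|_m\le1$ and
$$|f(\bar s)-W(s)\langle w_s,f\rangle_m|\le\beta_s(f)\qquad(f\in\mathcal V_{\mathcal S}).$$

In the recursion (10), the pair $(\beta_s,W(s))$ is determined by $\bar s$ and the $T$ budgets chosen at $s$. Inequality (6) holds for every sequence of budgets. We may therefore fix one test for each center and each sequence, before seeing $\mathcal N$. These tests form $\mathcal U(m)$, and
$$|\mathcal U(m)|\le2^{Jd}(Jd+1)^T\le n^C.$$

Finally, for $f\in\bar B$, (F1), (F2) and $m(\mathcal S)\le n$ yield
$$|f(s)-W(s)\langle w_s,f\rangle_m|\le CJ/n+\beta_s(f^J)+CW(s).$$
By (2) and (7), the right side has $\mathcal N$-seminorm at most $\Gamma_n\Omega$. This proves Proposition 4.1. $\square$

### Step 4: A deviation analysis

Fix a fold and an action $a$. Let $\hat m$ be the measure in Algorithm 1, and let $m=n_0\mu_a$ be its mean.

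**Lemma A.4.** *With probability at least $1-n^{-3}$, we have $\Omega(\hat m,\mathcal N)\le\Gamma_n\Omega(m,\mathcal N)$ for all coverage classes $\mathcal N$.*

*Proof.* For $w\in\mathcal U(m)$, put $\tilde w=w\mathbf 1_{|w|\le1}$. For $f\in\bar B$,
$$|\langle w-\tilde w,f\rangle_m|\le\|w\|_m^2\le1.$$

Consider the functions $(s,a')\mapsto\mathbf 1_{a'=a}\tilde w(s)f(s)$ with $f\in\bar B$. Their envelope $E=\mathbf 1_{a'=a}|\tilde w|$ satisfies $E\le1$ and $n_0\mathbb EE^2\le1$. By Lemma C.1(d), the entropy condition of Lemma C.3 holds with exponent $d/\alpha<2$. That lemma, Bernstein's inequality for $\tilde w^2$, and a union bound show that, with the stated probability, all $w\in\mathcal U(m)$ satisfy
$$\sup_{f\in\bar B}|\langle\tilde w,f\rangle_{\hat m}-\langle w,f\rangle_m|\le C\log n,\qquad\|\tilde w\|_{\hat m}^2\le C\log n.$$

On this event, let $(g_l)$ be hidden from $\hat m$, and draw $\sigma$ uniformly. The $g_l$ are orthogonal in $L^2(\hat m)$ and have norm at most one. Bessel's inequality gives $\mathbb E_\sigma\langle\tilde w,F_\sigma\rangle_{\hat m}^2\le\|\tilde w\|_{\hat m}^2$. Hence $\mathbb E_\sigma|\langle w,F_\sigma\rangle_m|\le C\log n$ for every test.

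Given any $\nu$, apply Proposition 4.1 to $m$ and $\mathcal N^\nu$. Since $|F_\sigma|=\sum_l|g_l|$, (1) gives
$$\int\sum_l|g_l|\,d\nu\le\mathbb E_\sigma\int\big|F_\sigma(s)-W(s)\langle w_s,F_\sigma\rangle_m\big|\,d\nu+C\log n\int W\,d\nu\le\Gamma_n\Omega(m,\{\nu\}).$$
Take the supremum over hidden families and over $\nu\in\mathcal N$. $\square$

Now condition on the earlier folds and on the state-action pairs of the current fold. The responses $y_i\in[0,1]$ are independent with means $f(s_i)$, where
$$f=\frac{r(\cdot,a)+\gamma P_aV_{k-1}}{RH}.$$
Assumption 5.2 and $1+\gamma H=H$ show that $f\in\bar B$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-3}$,
$$\max_{w\in\mathcal U(\hat m)}\Big|\sum_iw(s_i)\big(y_i-f(s_i)\big)\Big|\le\ell:=C\sqrt{\log n}.$$

**Linear option.** On this event,
$$|\hat f(s)-f(s)|\le|f(s)-W(s)\langle w_s,f\rangle_{\hat m}|+\ell W(s).$$
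Proposition 4.1 gives
$$\|\hat f-f\|_{\mathcal N}\le\Gamma_n\Omega(\hat m,\mathcal N).\tag{11}$$

**Nonlinear option.** The objective at $\hat f$ is no larger than at $f$. So $h=(\hat f-f)/2\in\bar B$ satisfies $|\langle w,h\rangle_{\hat m}|\le\ell$ for every test. The tests do not depend on the coverage class, so we may apply Proposition 4.1 to $h$ and every $\mathcal N^\nu$. This yields $\|h\|_{L^1(\nu)}\le\Gamma_n\Omega(\hat m,\{\nu\})$ for all $\nu$ simultaneously. Hence (11) holds for every $\mathcal N$.

In both cases, combine (11), Lemma A.4, (2) and $n_0\ge n/(2K)$. With probability at least $1-2A/n^2$,
$$\Delta\le\Gamma_nAH\sqrt K\,\Omega_n(\mu,\mathcal N).$$
Apply Lemma A.1. On the failure event the sub-optimality is at most $H$, and (2) absorbs its contribution. This proves the upper bounds in Theorems 5.1 and 5.2.

### Step 5: The lower bound

Fix an action $a$, a distribution $\nu\in\mathcal N$, and a family $(g_l)$ hidden from $n\mu_a$. Let the initial distribution and every transition distribution equal $\nu$. Give action $a$ Bernoulli rewards with mean $1/2+F_\sigma/4$, and give all other actions Bernoulli rewards with mean $1/2$. Both assumptions hold.

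Flipping $\sigma_l$ changes the law of the data by a Kullback–Leibler divergence of at most
$$n\int\frac{(g_l/2)^2}{3/16}\,d\mu_a\le\frac43.$$
At a state with $g_l(s)\ne0$, deciding whether to play $a$ amounts to testing $\sigma_l$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-4/3}>\frac18$.

For uniform $\sigma$, the decision is therefore wrong with probability at least $1/16$. Each error costs $|g_l(s)|/4$, and the state has law $\nu$ at every step. Thus
$$\mathbb E_\sigma\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\frac H{64}\int\sum_l|g_l|\,d\nu.$$
Taking suprema completes the proof of Theorem 5.1, and the comparison in Theorem 5.2 follows. $\square$

## B Proofs of Proposition 5.1 and Theorem 5.3

### Step 1: Evaluating the hidden mass

**Proposition 5.1(a).** Suppose $M$ members of a hidden family have supremum norm above $t$. Their sign patterns give $2^M$ elements of $\bar B$ at mutual distance above $2t$. By Lemma C.1(d), $M\lesssim t^{-d/\alpha}$. If the family is hidden from $n\mu_a$ and $\nu\le2\kappa_\mu\mu_a$, then
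$$\|F_\sigma\|_{L^1(\nu)}\le\|F_\sigma\|_{L^2(\nu)}\le t+C\sqrt{\kappa_\mu t^{-d/\alpha}/n}.\tag{12}$$
Choose $t=(\kappa_\mu/n)^{\alpha/(2\alpha+d)}$.

**Proposition 5.1(b).** Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree $\lfloor\alpha\rfloor$ on $\mathcal I_j$, and put $\tau_j=(2^{jd}/n)^{1/2}$. The functional $f\mapsto\Pi_jf(s)$ has norm $O(2^{jd/2})$ on $L^2$. For uniform $\mu$, hidden functions are orthogonal and satisfy $\|g_l\|_2^2\le2/n$. The inequalities of Bessel and Khintchine give, for each fixed $1\le\vartheta<\infty$,
$$\big(\mathbb E_\sigma|\Pi_jF_\sigma(s)|^\vartheta\big)^{1/\vartheta}\lesssim\tau_j\qquad(s\in\mathcal S).\tag{13}$$
If $\nu$ has density at most $\kappa$, then (13) and Lemma C.1(e) give
$$\|F_\sigma\|_{L^1(\nu)}\lesssim\tau_j+\kappa^{1/p}2^{-j\alpha}.$$
Take the least $j$ with $2^{j(2\alpha+d)}\ge n\kappa^{2/p}$. Both terms then have the claimed order.

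For the reverse bound, the restriction on $\kappa$ ensures $2^{jd}\ge\kappa$. Choose $\lceil4^{-d}2^{jd}/\kappa\rceil$ cubes of $\mathcal I_j$ whose triples have disjoint interiors. Signed sums of their cutoffs have Besov norm $O(2^{j\alpha}\kappa^{-1/p})$, so the family $(c\tau_j\chi_I)$ is hidden. The cubes have total volume of order $1/\kappa$, so some density bounded by $\kappa$ gives them constant mass. Hence $\Omega_n\gtrsim\tau_j$. $\square$

### Step 2: The nonlinear rate in Theorem 5.3

Let $v$ be conjugate to $u$. Now $p<v<\infty$ and $\alpha'=\alpha_0+d/v$. By Hölder's inequality, it suffices to bound $\|F_\sigma\|_v$, which does not depend on $\sigma$.

Put $D_j=(\Pi_j-\Pi_{j-1})F_\sigma$, with $\Pi_{-1}=0$. Lemma C.1(e), equivalence of norms on polynomials, and (13) give, respectively,
$$\|D_j\|_p\lesssim2^{-j\alpha},\qquad\|D_j\|_v\lesssim2^{-j\alpha'},\qquad\mathbb E_\sigma\|D_j\|_{2v}\lesssim\tau_j.$$
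Define $\theta\in(0,1)$ by $1/v=\theta/p+(1-\theta)/(2v)$. Interpolation yields
$$\|F_\sigma\|_v\lesssim\sum_j\min\big\{\tau_j,\ 2^{-j\alpha'},\ \tau_j^{1-\theta}2^{-j\alpha\theta}\big\}.$$

Let $j_*=\log_2n/(2\alpha'+d)$ and $\varepsilon=2^{-j_*\alpha'}$. The first two entries equal $\varepsilon$ at $j_*$. The terms with $|j-j_*|\ge\delta j_*$ therefore sum to $O(2^{-c\delta j_*}\varepsilon)$. Each remaining term is at most
$$2^{C\delta j_*}\,2^{-\theta(\alpha-\alpha')j_*}\,\varepsilon.$$
Since $\alpha>\alpha'$, a small fixed $\delta$ gives $\Omega_n\lesssim n^{-c}\varepsilon$. Theorem 5.1 gives the claimed bound after decreasing $c$.

If $u\ge2$, then $v\le2$, and (12) with $\nu=\mathrm{Leb}$ gives $\Omega_n\lesssim n^{-\alpha/(2\alpha+d)}$. Proposition 5.1(b) with $\kappa=1$ gives the reverse inequality.

### Step 3: The lower bound for linear learners

A greedy policy is unchanged by rescaling its $Q$-estimate, so a lower bound on estimation error would not suffice. We argue directly about signs.

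For $f\in\bar B$, give the two actions Bernoulli rewards with means $1/2+f/4$ and $1/2-f/4$. Let all transitions be uniform. The law of the data does not depend on $\rho$.

Condition on the pairs $(s_i,a_i)$, and fix a state $s$. Since $\gamma=0$, a linear learner decides by the sign of $Z=c_0+\sum_iw_ir_i$. Its mean is $z_0+\lambda(f)$, where $z_0$ does not depend on $f$ and
$$\lambda(f)=\tfrac14\sum_i\pm w_if(s_i),$$
with signs determined by the actions.

Suppose $w\ne0$. The centered variable $Y=Z-\mathbb EZ$ has $\mathbb EY^2\asymp\|w\|_2^2$ and $\mathbb EY^4\lesssim\|w\|_2^4$. Hence $\mathbb EY_+=\mathbb EY_-\gtrsim\|w\|_2$. By the Paley–Zygmund inequality, each of the events $\pm Y>c_1\|w\|_2$ has probability at least $c_1$, for an absolute constant $c_1>0$. Considering $z_0\le0$ and $z_0>0$ separately gives:

> $(*)$ If $f(s)>0$ and $\lambda(f)\le c_1\|w\|_2$, the probabilities of a wrong action at $s$ under $f$ and under $-f$ sum to at least $c_1$.

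If $w=0$, this sum equals one.

Choose $j$ with $2^j\le n^{1/(2\alpha'+d)}<2^{j+1}$, and let $I\in\mathcal I_j$ contain $s$. Put $\bar n=2\cdot3^dn2^{-jd}$. By Markov's inequality, with probability at least $1/2$ there are at most $\bar n$ samples in $3I$. On that event, $\lambda(\chi_I)\le\sqrt{\bar n}\,\|w\|_2$. Consider
$$f_0\equiv\frac{c_1}{2\sqrt{\bar n}},\qquad f_I=c\,2^{-j\alpha_0}(2\chi_I-1).$$
Both belong to $\bar B$ and are positive on $I$.

If $\lambda(1)\le2\sqrt{\bar n}\,\|w\|_2$, then $(*)$ applies to $f_0$. Otherwise $\lambda(f_I)<0$, and $(*)$ applies to $f_I$. Let $e_f(s)$ be the sum of the unconditional error probabilities under $\pm f$. We have shown that
$$e_{f_0}(s)+e_{f_I}(s)\ge c_1/2\qquad(s\in I).$$

Integrating over $s$ leaves two cases.

- If $\int e_{f_0}\ge c_1/4$, take $\rho=\mathrm{Leb}$. One of $\pm f_0$ has expected sub-optimality at least $c(2^{jd}/n)^{1/2}$.
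- Otherwise, $e_{f_I}$ has average at least $c_1/4$ on some cube $I$. Take
$$\rho=2^{-jd/v}\,\mathrm{Unif}(I)+(1-2^{-jd/v})\,\mathrm{Leb}.$$
Its density has $L^u$ norm at most $2$. One of $\pm f_I$ has expected sub-optimality at least $c\,2^{-j\alpha_0}2^{-jd/v}=c\,2^{-j\alpha'}$.

Both quantities are of order $n^{-\alpha'/(2\alpha'+d)}$. $\square$

## C Technical Lemmas

**Lemma C.1 (Besov spaces).** *Take compactly supported orthonormal Daubechies wavelets $\psi^e$ on $\mathbb R^d$, with scaling function $\phi$, of class $C^{\lfloor\alpha\rfloor+1}$. The atoms of level $j\ge0$ are $2^{-j\alpha_0}\psi^e(2^j\cdot-z)$, $z\in\mathbb Z^d$. The translates of $\phi$ are also counted as atoms of level zero.*

(a) (Meyer, 1992) *If $f$ has coefficient vector $\theta_j$ at level $j$, then $\|f\|_{B^\alpha_{p,q}(\mathbb R^d)}\asymp\|(\|\theta_j\|_{\ell^p})_j\|_{\ell^q}$. In particular, $\|f\|_\infty\lesssim\|f\|_{B^\alpha_{p,q}}$. Atoms of level below $j$ lie in the span of the functions $\phi(2^j\cdot-z)$.*

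(b) (DeVore and Sharpley, 1993) *Every $f\in B^\alpha_{p,q}(\mathcal S)$ has an extension to $\mathbb R^d$ of comparable norm.*

(c) (Triebel, 1983) *Multiplication by a smooth function is bounded on $B^\alpha_{p,q}(\mathbb R^d)$, with norm controlled by the supremum norms of the function and its derivatives up to order $\lfloor\alpha\rfloor+1$.*

(d) (Edmunds and Triebel, 1996) *The set $\bar B$ is compact in the supremum norm, and the logarithm of its $t$-covering number is at most $Ct^{-d/\alpha}$.*

(e) (DeVore and Popov, 1988) *Every $f\in\bar B$ satisfies $\|f-\Pi_jf\|_p\lesssim2^{-j\alpha}$.*

**Lemma C.2 (Finite-dimensional duality).**

(a) (Auerbach) *Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.*

(b) (Hahn–Banach) *If a linear functional satisfies $|\varphi|\le N_1+N_2$ for seminorms $N_1,N_2$, then $\varphi=\varphi_1+\varphi_2$ for linear functionals with $|\varphi_i|\le N_i$.*

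**Lemma C.3** (van der Vaart and Wellner, 1996, Theorem 2.14.1; Bousquet, 2002). *Let $Z_1,\dots,Z_{n_0}$ be i.i.d., and let $\mathcal F$ be a separable class with envelope $E\le1$ and $n_0\mathbb EE^2\le1$. Suppose that, for some $\vartheta<2$ and every finitely supported probability measure $P$, the logarithm of the $t\|E\|_P$-covering number of $\mathcal F$ in $L^2(P)$ is at most $C_0t^{-\vartheta}$. Then for every $\ell\ge1$, with probability at least $1-e^{-\ell}$,*
$$\sup_{f\in\mathcal F}\Big|\sum_i\big(f(Z_i)-\mathbb Ef(Z_i)\big)\Big|\le C(C_0,\vartheta)\,\ell.$$
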